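# How many training samples does cross-validatory predictive selection of linear models need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chakrabarti and Samanta proved that selecting a linear model by the average log cross-validatory predictive density is asymptotically optimal when the validation proportion tends to one, and asked whether this requirement is necessary. We determine what has to replace it when the proportion is a fixed rational number $c\in(0,1)$. The variance is known, the training samples are nonrandom and balanced, and their other conditions are retained. With a fixed number $r$ of training samples, on every design whose number $p$ of regressors grows, some regression function makes the loss asymptotically $r/(r-1)$ times that of the oracle. If the maximal leverage $h$ tends to zero, training samples obtained from the solution of the Kadison–Singer problem guarantee this ratio, whatever $c$ may be. Training samples fixed before the design is seen must be far more numerous. If $p\to\infty$ and $hp\to0$, they can be optimal for all designs if and only if $r/\{p\log(nh)\}\to\infty$. If $h\to0$ and $\liminf h\log p>\log(1/c)$, no number of them suffices, and this threshold is sharp.

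*AMS subject classifications:* Primary 62J05; secondary 62F15, 60B20.

*Keywords and phrases:* cross-validation, Kadison–Singer problem, leverage, oracle, training sample.

## Contents

1. Introduction
2. Basic results
3. Case with training samples chosen from the design
4. Case with training samples fixed in advance
5. Concluding remarks

Appendix

## 1. Introduction

Anyone who compares models by cross-validation has to decide how large the training samples are, how many of them to use, and which ones. Asymptotic theory is mostly about the first decision. This article shows that, for a standard Bayesian criterion, the other two can determine the first order behavior of the loss.

The criterion goes back to Geisser and Eddy [9] and underlies the geometric intrinsic Bayes factor of Berger and Pericchi [4]. Its version with all training samples of a given size is the cumulative cross-validation score of Fong and Holmes [8]. Chakrabarti and Samanta [6], building on Li [11] and Shao [14], showed that it predicts as well as an oracle when the validation proportion tends to one. Their theorem allows any training samples that use each observation equally often. In their last section they report examples in which any limiting proportion in $(0,1)$ is enough, and they ask whether their condition is necessary.

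Related work has a different focus. Shao [13] studies classical cross-validation with splits that are random, or balanced in pairs as well; the latter requires at least as many splits as observations. Berger and Pericchi [5] discuss weighting training samples by their information. Dutta, Bogdan and Ghosh [7] study consistency of cross-validatory Bayes factors at a fixed proportion.

The closest lower bound that we know is that of Arlot [2], who showed that classical $V$-fold cross-validation is suboptimal for fixed $V$. Arlot and Lerasle [3] give an upper bound with leading constant $V/(V-1)$ in density estimation. Both results reflect the overestimation of variance caused by training on a fraction of the data. In our lower bounds the variance is negligible, and the loss comes from a distorted assessment of the bias.

We now fix the notation. Let $y=\mu+e\in\mathbb R^n$. The errors are independent and identically distributed, with mean zero, known variance $\sigma^2>0$ and finite fourth moment. The design $X$ is a nonrandom $n\times p_n$ matrix of full column rank. We write $P$ for the projection onto its column space and $h_n=\max_jP_{jj}$ for its maximal leverage, so that $h_n\ge p_n/n$. A model $\alpha\in\mathcal A_n$ is a nonempty set of $p_n(\alpha)$ columns, with matrix $X(\alpha)$, column space $V(\alpha)$ and projection $P(\alpha)$.

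A *scheme* is a nonrandom list of training samples $T_1,\dots,T_r\subset\{1,\dots,n\}$, each of size $n-k$. Let $D_i$ be the diagonal matrix of the indicator of $T_i$, and put
$$c=k/n,\qquad \tau=1-c,\qquad \lambda=\log(1/\tau).$$
The scheme is *balanced* if $r^{-1}\sum_iD_i=\tau I$. It is *admissible* for $X$ if, in addition, every $X'D_iX$ is nonsingular.

*Throughout, $c\in(0,1)$ is a fixed rational number with lowest denominator $q$, and $n$ tends to infinity through any infinite set of multiples of $q$.* Balance forces $r$ to be a multiple of $q$. For bounded $r$ this setting loses nothing, because balance then leaves only finitely many values of $k/n$.

With a flat prior on the coefficients, the selected model $\hat\alpha_n$ maximizes $r^{-1}\sum_i\log f_\alpha(y_{T_i^c}\mid y_{T_i})$, where $f_\alpha$ is the posterior predictive density. Equivalently ([6], equation (2.1)), it minimizes
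$$n\Gamma(\alpha)=S(\alpha)-\frac1r\sum_{i=1}^rS_i(\alpha)+\sigma^2\Lambda(\alpha),\qquad \Lambda(\alpha)=\frac1r\sum_{i=1}^r\log\frac{|X(\alpha)'X(\alpha)|}{|X(\alpha)'D_iX(\alpha)|}.\tag{1.1}$$
Here $S(\alpha)$ and $S_i(\alpha)$ are the residual sums of squares from all the data and from $T_i$. Performance is measured by
$$\rho_n=\frac{L_n(\hat\alpha_n)}{\min_{\alpha\in\mathcal A_n}L_n(\alpha)},\qquad L_n(\alpha)=\frac1n\|\mu-P(\alpha)y\|^2,\tag{1.2}$$
and asymptotic optimality means $\rho_n\xrightarrow{p}1$.

Balance implies $r\ge n/(n-k)$, so the condition $k/n\to1$ of [6] forces $r\to\infty$. We shall see that $r\to\infty$ is necessary on every design with at least two regressors. It can replace $k/n\to1$ if $h_n\to0$ and the training samples are chosen well.

Section 2 reduces the problem to a matrix norm. Section 3 obtains the exact constant $r/(r-1)$ for designs with $p_n\to\infty$ and $h_n\to0$. Section 4 treats schemes that have to serve a whole class of designs. Section 5 lists what remains open, and the longer proofs are in the Appendix.

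For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order.

## 2. Basic results

Put $n\Delta_n(\alpha)=\mu'(I-P(\alpha))\mu$ and $nR_n(\alpha)=n\Delta_n(\alpha)+\sigma^2p_n(\alpha)$. For fixed $c$, the hypotheses of Theorem 2.1 of [6] other than $k/n\to1$ become
$$\sum_{\alpha\in\mathcal A_n}[nR_n(\alpha)]^{-m}\to0\quad\text{for an integer } m\ge1\text{ with }\mathbb Ee_1^{4m}<\infty,\tag{2.1}$$
$$\frac{p_n}{\min_{\alpha\in\mathcal A_n}nR_n(\alpha)}\to0,\tag{2.2}$$
$$\max_{\alpha\in\mathcal A_n}\frac{|\Lambda(\alpha)-\lambda p_n(\alpha)|}{nR_n(\alpha)}\to0.\tag{2.3}$$
These are (2.2), (2.3) and (2.7) there. All our counterexamples satisfy all three.

Let $M_i(\alpha)$ be the projection onto $D_iV(\alpha)$, and define
$$M(\alpha)=\frac1r\sum_iM_i(\alpha),\qquad W(\alpha)=M(\alpha)-\tau P(\alpha).$$
Since $S_i(\alpha)=y'(D_i-M_i(\alpha))y$, balance gives
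$$n\Gamma(\alpha)=y'Q(\alpha)y+\sigma^2\Lambda(\alpha),\qquad Q(\alpha)=cI-P(\alpha)+M(\alpha)=c(I-P(\alpha))+W(\alpha).\tag{2.4}$$
The matrix $W(\alpha)$ measures the bias that a model can fit on the training samples but not on the whole sample. Let $\omega_n=\max_\alpha\|W(\alpha)\|$, the maximum being over all nonempty sets of columns.

Write $P=UU'$, where $U$ has orthonormal columns and rows $u_1',\dots,u_n'$. Put
$$\tilde D_i=D_i-\tau I,\qquad K=\frac1r\sum_i\tilde D_iP\tilde D_i .$$

**Lemma 2.1.** *For an admissible scheme the following hold.*

(a) *$0\preceq W(\alpha)\preceq\tau(I-P(\alpha))$ and $\operatorname{rank}W(\alpha)\le(r-1)p_n(\alpha)$.*

(b) *If $\alpha_1\subset\alpha_2$, then $0\le\Lambda(\alpha_1)\le\Lambda(\alpha_2)$.*

(c) *For every $\delta>0$,*
$$\omega_n\le\frac{\|K\|}{\delta}+\frac1r\#\{i:\lambda_{\min}(U'D_iU)<\delta\}.$$

**Proposition 2.1.** *Let the schemes be admissible, with $r$ possibly depending on $n$.*

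(a) *Under (2.1), uniformly in $\alpha\in\mathcal A_n$, we have $L_n(\alpha)/R_n(\alpha)\xrightarrow{p}1$ and*
$$n\Gamma(\alpha)=c\,e'e+c\,n\Delta_n(\alpha)+\mu'W(\alpha)\mu+\sigma^2\Lambda(\alpha)+o_p(nR_n(\alpha)).$$

(b) *Under (2.1)–(2.3), $\rho_n\le1+\omega_n/c+o_p(1)$.*

The inequality $\omega_n\le\tau$ is a restatement of (6.10) in [6]. By part (b), no counterexample can have a limiting ratio above $1/c$.

Our counterexamples use two nested models and rest on the next lemma.

**Lemma 2.2.** *Let the schemes be admissible and let $\mathcal A_n=\{\alpha_1,\alpha_2\}$ with $\alpha_1\subsetneq\alpha_2$. Let $\mu=\sqrt{N_n}\,z$, where $\|z\|=O(1)$ and $z'(I-P(\alpha_2))z$ is bounded away from zero. Suppose that*
$$p_n+\Lambda(\alpha_2)=o(N_n),\qquad \sqrt{N_n}\;z'\{Q(\alpha_2)-Q(\alpha_1)\}z\to\infty.$$
*Then (2.1)–(2.3) hold and $\rho_n=\Delta_n(\alpha_1)/\Delta_n(\alpha_2)+o_p(1)$.*

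These three results are proved in the Appendix.

## 3. Case with training samples chosen from the design

The first lower bound allows the scheme to depend on the design and on the models in any way.

**Theorem 3.1.** *Fix $r$. Take any designs, any admissible schemes with $r$ training samples, and any models $\alpha_1\subsetneq\alpha_2$, all of which may depend on $n$. Put*
$$\kappa_n=1+\max\left\{\frac1r,\ \frac{1-p_n(\alpha_1)/p_n(\alpha_2)}{r-1}\right\}.$$
*There are means $\mu$ such that, for $\mathcal A_n=\{\alpha_1,\alpha_2\}$, conditions (2.1)–(2.3) hold and $\rho_n=\kappa_n+o_p(1)$. If $p_n+\Lambda(\alpha_2)=o(n)$, the means can be taken with $\|\mu\|^2=O(n)$.*

The proof compares a trace with a rank, as in the bound of Welch [18]. The matrix $W(\alpha)$ has trace $c\,p_n(\alpha)$, so Lemma 2.1(a) gives $\|W(\alpha)\|\ge c/(r-1)$. One scheme can nearly attain this value for all models at once, however many regressors there are.

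**Proposition 3.1.** *For each multiple $r$ of $q$ there is a constant $C_r$, depending only on $r$ and $c$, with the following property. Every design with $C_rh_n^{1/3}\le1$ has an admissible scheme of $r$ training samples such that*
$$\omega_n\le\frac c{r-1}+C_rh_n^{1/3},\qquad |\Lambda(\alpha)-\lambda p_n(\alpha)|\le C_rh_n^{1/3}p_n(\alpha)\quad\text{for all }\alpha.\tag{3.1}$$

Theorem 3.1 and Proposition 3.1 are proved in the Appendix.

**Theorem 3.2.** *Suppose that $h_n\to0$, and fix a multiple $r$ of $q$. For large $n$ there are admissible schemes of $r$ training samples, depending only on $X$, for which (2.3) holds automatically and the following are true for all model lists and all means.*

(a) *Under (2.1) and (2.2), $\rho_n\le r/(r-1)+o_p(1)$.*

(b) *Under (2.1) alone, $\rho_n\le\max\{r/(r-1),\lambda/c\}+o_p(1)$.*

*Proof.* Use the schemes of Proposition 3.1. Since $nR_n(\alpha)\ge\sigma^2p_n(\alpha)$, (3.1) implies (2.3), and (a) follows from Proposition 2.1(b).

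For (b), note that $\lambda\ge c$. By Proposition 2.1(a), up to a uniform $o_p(nR_n(\alpha))$, the quantity $n\Gamma(\alpha)-c\,e'e$ lies between $c\,nR_n(\alpha)$ and $\max\{cr/(r-1),\lambda\}\,nR_n(\alpha)$. Now compare the selected model with the oracle model. $\square$

For a given sequence of designs, say that a sequence of admissible schemes *guarantees* the constant $\kappa$ if $\rho_n\le\kappa+o_p(1)$ whenever (2.1)–(2.3) hold.

**Corollary 3.1.** *Consider any sequence of designs with $h_n\to0$ and $p_n\to\infty$.*

(a) *For each multiple $r$ of $q$, the smallest constant that can be guaranteed with $r$ training samples is $r/(r-1)$.*

(b) *The constant $1$ can be guaranteed with at most $r_n^*$ training samples if and only if $r_n^*\to\infty$.*

*Proof.* For (a), combine Theorem 3.2 with Theorem 3.1, applied to a single column and the full model.

If $r_n^*\not\to\infty$, some value of $r$ is used along a subsequence, and (a) applies there. If $r_n^*\to\infty$, choose multiples $r_n\le r_n^*$ of $q$ that tend to infinity so slowly that $C_{r_n}h_n^{1/3}\to0$. Proposition 3.1 then gives $\omega_n\to0$, and Proposition 2.1(b) applies. $\square$

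**Remark 3.1.** Ordinary $r$-fold splitting has $c=1/r$, whereas $r$ disjoint training samples have $c=1-1/r$. The best guarantee is the same in both cases. In the first case $\lambda/c=r\log\{r/(r-1)\}\le r/(r-1)$, so by Theorem 3.2(b) the guarantee holds even without (2.2).

**Remark 3.2.** Our proof of Proposition 3.1 uses the theorem of Marcus, Spielman and Srivastava [12]. The proposition in turn implies a statement of the same kind.

Take $r=3$ and $c=1/3$, so that the validation sets partition the rows. Let $\epsilon$ be the smallest eigenvalue of $U'D_iU$, with unit eigenvector $w$, and put $b=D_iUw/\sqrt\epsilon$. For the full model, $\|b\|=1$, $b'M_ib=1$ and $b'Pb=\epsilon$. Hence $\omega_n\ge(1-2\epsilon)/3$, and (3.1) forces
$$\Big\|\sum_{j\notin T_i}u_ju_j'\Big\|\le\frac34+O(h_n^{1/3}),\qquad i=1,2,3.$$
This is a dimension-free partition statement of the type that Weaver [17] showed to be equivalent to the Kadison–Singer problem.

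## 4. Case with training samples fixed in advance

In this section $p_n$ and $h_n$ are prescribed upper bounds, with
$$p_n\to\infty,\qquad p_n/n\le h_n\to0.\tag{4.1}$$
Let $\mathcal X_n$ be the class of designs with at most $p_n$ columns and maximal leverage at most $h_n$. Call a sequence of balanced schemes *optimal over $\mathcal X_n$* if it guarantees the constant $1$ for every sequence of designs in $\mathcal X_n$ for which it is admissible.

**Theorem 4.1.** *Assume (4.1) and $h_np_n\to0$, and let $r_n$ be multiples of $q$. Schemes with $r_n$ training samples that are optimal over $\mathcal X_n$ exist if and only if*
$$\frac{r_n}{p_n\log(nh_n)}\to\infty.\tag{4.2}$$

For example, if $h_n$ is of order $p_n/n$ and $p_n=o(\sqrt n)$, the requirement is $r_n/(p_n\log p_n)\to\infty$. When the leverage tends to zero slowly, even the *complete scheme*, which consists of all $\binom nk$ training samples, can fail.

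**Theorem 4.2.** *Assume (4.1).*

(a) *If $\limsup h_n\log p_n<\log(1/c)$, the complete scheme is optimal over $\mathcal X_n$.*

(b) *Suppose that $\liminf h_n\log p_n>\log(1/c)$, and take any sequence of balanced schemes. There are designs in $\mathcal X_n$ for which the schemes are admissible, two nested models, and means with $\|\mu\|^2=O(n)$, such that (2.1)–(2.3) hold and $\rho_n\xrightarrow{p}1/c$.*

**Remark 4.1.** Let $c=1/10$. In the problem that part (b) provides for the complete scheme, averaging over every possible training sample gives asymptotically ten times the oracle loss. By Theorem 3.2, ten suitably chosen folds give asymptotically at most $10/9$ times the oracle loss in the same problem.

Both lower bounds come from one construction, in which all regressors but one are nearly indicators of small groups of observations.

**Lemma 4.1.** *Take balanced schemes and disjoint sets $B_1,\dots,B_d$ of $s$ rows each, all depending on $n$, with $ds\le\tau n/2$ and $d\log n=o(n)$. Let $f_n$ be the proportion of training samples that are disjoint from at least one $B_l$. Suppose that*
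$$\theta=\liminf f_n(\tau-ds/n)>0.$$
*For large $n$ there are designs with $d+1$ columns and maximal leverage at most $1/s+O(n^{-3/2})$ for which the schemes are admissible. On these designs there are two nested models and means with $\|\mu\|^2=O(n)$ such that (2.1)–(2.3) hold and $\rho_n\xrightarrow{p}1+\theta/c$.*

The lemma and both theorems are proved in the Appendix.

## 5. Concluding remarks

For known variance, the question in [6] has the following answer. The condition $k/n\to1$ cannot simply be replaced by a fixed proportion: by Theorem 3.1, admissible schemes with a bounded number of training samples fail on every design with at least two regressors. For designs with vanishing leverage, every fixed rational proportion works, provided that the training samples are adapted to the design and their number tends to infinity, however slowly.

Several matters are not settled here. We have not treated unknown variance. We do not know whether (4.2) remains sufficient between the range $h_np_n\to0$ and the threshold of Theorem 4.2. We give no efficient algorithm for the schemes of Proposition 3.1. Finally, our lower bounds concern nonrandom schemes, as in [6], and the unfavorable mean depends on the scheme. They make no claim about a scheme drawn at random after the mean has been fixed.

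## Appendix

We use the following published results.

* **Whittle [19], Theorem 2.** If $\mathbb Ee_1^{4m}<\infty$, then $\mathbb E|e'b|^{2m}\le C\|b\|^{2m}$ and $\mathbb E|e'Ae-\sigma^2\operatorname{tr}A|^{2m}\le C\|A\|_F^{2m}$. The constant depends only on $m$ and the error law.

* **Marcus, Spielman and Srivastava [12], Corollary 1.5.** If $\sum_jv_jv_j'=I$ and $\|v_j\|^2\le\delta$, then for every positive integer $J$ the indices can be partitioned into $J$ sets, each satisfying $\|\sum_{j\in S}v_jv_j'\|\le(J^{-1/2}+\delta^{1/2})^2$.

* **Tropp [15], Theorems 3.6 and 4.1.** For independent symmetric random matrices $Y_j$, real $x$ and $t>0$,
$$\Pr\Big\{\lambda_{\max}\Big(\sum_jY_j\Big)\ge x\Big\}\le \exp(-tx)\operatorname{tr}\exp\Big(\sum_j\log\mathbb E\exp(tY_j)\Big).\tag{6.1}$$
For fixed symmetric $p\times p$ matrices $A_i$ with $\|\sum_iA_i^2\|\le v$, independent standard normal $g_i$ and $x\ge0$,
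$$\Pr\Big\{\lambda_{\max}\Big(\sum_ig_iA_i\Big)\ge x\Big\}\le p\exp\{-x^2/(2v)\}.\tag{6.2}$$

* **Chevet's inequality ([16], Section 8.7).** Let $G$ be an $r\times n$ matrix and $g$ an $n$-vector, both with independent standard normal entries. For bounded $Z\subset\mathbb R^n$ and an absolute constant $C$,
$$\mathbb E\sup_{z\in Z}\|Gz\|\le C\Big(\sqrt r\sup_{z\in Z}\|z\|+\mathbb E\sup_{z\in Z}g'z\Big).\tag{6.3}$$

Below, $p=p_n$ and $h=h_n$.

*Proof of Lemma 2.1.* For $v\in V(\alpha)$ we have $M_i(\alpha)v=D_iv$, and so $M(\alpha)v=\tau v$. Also $0\preceq M_i(\alpha)\preceq D_i$, which gives $0\preceq M(\alpha)\preceq\tau I$. Thus $W(\alpha)$ vanishes on $V(\alpha)$ and agrees with $M(\alpha)$ on the invariant subspace $V(\alpha)^\perp$. Since $M(\alpha)$ has rank at most $rp_n(\alpha)$, part (a) follows.

Adding a column multiplies a Gram determinant by the squared distance of that column from the span of the earlier ones. Deleting rows cannot increase this distance. This proves (b).

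For (c), let the columns of $U_\alpha$ be an orthonormal basis of $V(\alpha)$, and let $b\perp V(\alpha)$ be a unit vector. If $\lambda_{\min}(U'D_iU)\ge\delta$, then $U_\alpha'D_iU_\alpha\succeq\delta I$, and
$$b'M_i(\alpha)b\le\delta^{-1}\|U_\alpha'D_ib\|^2=\delta^{-1}\|U_\alpha'\tilde D_ib\|^2\le\delta^{-1}b'\tilde D_iP\tilde D_ib.$$
For the other indices use $b'M_i(\alpha)b\le1$, and average over $i$. $\square$

*Proof of Proposition 2.1.* We follow the moment argument of [11] and [6]. By (2.4),
$$y'Q(\alpha)y=c\,e'e+\mu'Q(\alpha)\mu+2e'Q(\alpha)\mu+e'\{M(\alpha)-P(\alpha)\}e .$$
Lemma 2.1(a) gives $\|Q(\alpha)\mu\|^2\le n\Delta_n(\alpha)$. The matrix $M(\alpha)-P(\alpha)$ has trace zero and squared Frobenius norm at most $2p_n(\alpha)$.

By Whittle's inequalities, each of the last two terms has $2m$-th moment $O([nR_n(\alpha)]^m)$. The same is true of $nL_n(\alpha)-nR_n(\alpha)=e'P(\alpha)e-\sigma^2p_n(\alpha)$. Markov's inequality, a union bound and (2.1) give (a).

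Under (2.2) and (2.3), both $p_n(\alpha)$ and $\Lambda(\alpha)$ are uniformly $o(nR_n(\alpha))$. Therefore, uniformly in $\alpha$,
$$\{c+o_p(1)\}\,nL_n(\alpha)\le n\Gamma(\alpha)-c\,e'e\le\{c+\omega_n+o_p(1)\}\,nL_n(\alpha).$$
Apply the left inequality to $\hat\alpha_n$ and the right one to the oracle model. $\square$

*Proof of Lemma 2.2.* Both values of $nR_n(\alpha)$ have exact order $N_n$, and $N_n\to\infty$. Together with Lemma 2.1(b), this gives (2.1) with $m=1$, (2.2) and (2.3).

Put $d=p_n(\alpha_2)-p_n(\alpha_1)$ and
$$H=M(\alpha_2)-M(\alpha_1),\qquad F=P(\alpha_2)-P(\alpha_1).\tag{6.4}$$
The matrix $F$ is a projection of rank $d$, and $H$ is an average of $r$ projections of rank $d$. Hence $Q(\alpha_2)-Q(\alpha_1)=H-F$ has trace zero, norm at most one and squared Frobenius norm at most $2d$. By Whittle's inequalities and Lemma 2.1(b),
$$n\Gamma(\alpha_2)-n\Gamma(\alpha_1)\ge N_n\,z'(H-F)z+O_p(\sqrt{N_n}).$$
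So $\alpha_1$ is selected with probability tending to one. Finally, $nL_n(\alpha)=n\Delta_n(\alpha)+O_p(p)$ and $\Delta_n(\alpha_1)\ge\Delta_n(\alpha_2)$. $\square$

*Proof of Theorem 3.1.* Use the notation (6.4), and put $a=\operatorname{tr}(FH)/d$. Since $H\preceq\tau I$, we have $1-a\ge c$. There is a unit vector $v$ in the range of $F$ with $v'Hv\ge a$.

Both $M(\alpha_1)$ and $M(\alpha_2)$ act as $\tau I$ on $V(\alpha_1)$, so $HP(\alpha_1)=0$. Consequently
$$H_0=(I-P(\alpha_2))\,H\,(I-P(\alpha_2))$$
has trace $d(1-a)$. Its rank is at most $rd$. Since $0\preceq H_0\preceq W(\alpha_2)$, its rank is also at most $(r-1)p_n(\alpha_2)$. A leading unit eigenvector $b$ of $H_0$ is therefore orthogonal to $V(\alpha_2)$ and satisfies
$$b'Hb\ge(1-a)(\kappa_n-1).$$
Choose its sign so that $b'Hv\ge0$.

Take $N_n$ with $p+\Lambda(\alpha_2)=o(N_n)$, using $N_n=n$ when this is possible. Put $z=b+\gamma v$, where $\gamma\ge0$ and $\gamma^2=\kappa_n-1-N_n^{-1/4}$. For large $n$ this is well defined, and
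$$z'(H-F)z\ge(1-a)(\kappa_n-1-\gamma^2)\ge cN_n^{-1/4}.$$
Moreover $z'(I-P(\alpha_2))z=1$ and $z'(I-P(\alpha_1))z=1+\gamma^2$. Lemma 2.2 completes the proof. $\square$

The next lemma is a consequence of [12] in the spirit of Akemann and Weaver [1]. It also controls the sizes of the sets, which we need for exact balance.

**Lemma 6.1.** *If $h<1$, the rows can be ordered so that, for an absolute constant $C$ and every interval $S$ of consecutive rows,*
$$\Big\|\sum_{j\in S}u_ju_j'-\frac{|S|}nI\Big\|\le Ch^{1/3}.$$

*Proof.* By averaging, there is a sign vector $\varepsilon$ with $\varepsilon'P\varepsilon\le p\le nh$. Let $z$ be $(I-P)\varepsilon$ scaled to unit length. Then $\|z-\varepsilon/\sqrt n\|^2\le2h$. It follows that
$$z_j^2\le\frac2n+4h\le6h,\qquad\sum_j\Big|z_j^2-\frac1n\Big|\le3\sqrt h.$$
The vectors $v_j=(u_j',z_j)'$ satisfy $\sum_jv_jv_j'=I$ and $\|v_j\|^2\le7h$.

Apply the partition theorem with $J=\lceil h^{-1/3}\rceil$. The sum of $v_jv_j'$ over each part is at most $(1+\eta)I/J$, where $\eta=2\sqrt{7Jh}+7Jh=O(h^{1/3})$. Adding this bound over the first $l$ parts, and over the remaining parts, shows that the sum over the first $l$ parts is within $\eta$ of $(l/J)I$ in norm.

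List the rows part by part. An initial segment $S$ lies between the unions of the first $l$ and the first $l+1$ parts, for some $l$. Hence
$$\Big\|\sum_{j\in S}v_jv_j'-\frac lJI\Big\|\le\eta+\frac1J.$$
The last diagonal entry gives $\big||S|/n-l/J\big|\le\eta+1/J+3\sqrt h$. The upper left block then gives the claim for initial segments. Every interval is the difference of two initial segments. $\square$

*Proof of Proposition 3.1.* Constants in this proof may depend on $r$ and $c$. By enlarging $C_r$ we may assume that $h$, and hence $1/n$, is small. Order the rows as in Lemma 6.1.

Put $J=\binom r{\tau r}$ and write $n=Jq\ell+n'$ with $0\le n'<Jq$. Note that $q$ divides $n'$. Cut the first $Jq\ell$ rows into $J$ equal intervals, labeled by the subsets $A\subset\{1,\dots,r\}$ of size $\tau r$. Put the interval labeled $A$ into $T_i$ exactly when $i\in A$. Put a remaining row $j$ into $T_i$ exactly when $(i+j)\bmod q<\tau q$. Each $T_i$ then has $\tau n$ rows, and each row lies in $\tau r$ training samples.

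The diagonals of $\tilde D_i$ and $\tilde D_i\tilde D_l$ are bounded by one and constant on each of at most $J+Jq$ intervals. Their traces satisfy
$$\operatorname{tr}\tilde D_i=0,\qquad\frac1n\operatorname{tr}\tilde D_i^2=\tau c,\qquad\frac1n\operatorname{tr}(\tilde D_i\tilde D_l)=-\frac{\tau c}{r-1}+O(1/n)\quad(i\ne l).$$
By Lemma 6.1, $\|U'D_iU-\tau I\|=O(h^{1/3})$. This gives admissibility. The same estimate holds with $U_\alpha$ in place of $U$, and $\Lambda(\alpha)=-r^{-1}\sum_i\log|U_\alpha'D_iU_\alpha|$. This gives the second inequality in (3.1).

Let $B=(\tilde D_1U,\dots,\tilde D_rU)$, so that $K=BB'/r$. Applying Lemma 6.1 to each block of $B'B$, we obtain
$$\Big\|B'B-\frac{\tau cr}{r-1}\Big(I_r-\frac1r\mathbf 1\mathbf 1'\Big)\otimes I_p\Big\|=O(h^{1/3}).$$
Thus $\|K\|\le\tau c/(r-1)+O(h^{1/3})$. Lemma 2.1(c), with $\delta=\min_i\lambda_{\min}(U'D_iU)=\tau+O(h^{1/3})$, gives the first inequality in (3.1). $\square$

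*Proof of Lemma 4.1.* Let $B_0$ be the set of rows outside all the blocks. Then $|B_0|\ge n/2\ge s$ and $|T_i\cap B_0|\ge\tau n/2$. Let $b,v_1,\dots,v_d$ be the indicators of $B_0,B_1,\dots,B_d$, scaled to unit length.

Obtain $x_0$ from $b$ by independent random sign changes. With $\eta=n^{-2}$, put
$$x_l=v_l+\eta b+\eta^2g_l,\qquad l=1,\dots,d.$$
The vectors $g_l$ vanish outside $B_0$, and on $B_0$ they have independent entries, uniform on $[-n^{-1/2},n^{-1/2}]$. Let $X=(x_0,\dots,x_d)$, let $\alpha_1$ consist of $x_0$, and let $\alpha_2$ be the full model.

The matrix $X$ is within $O(n^{-3/2})$ in norm of $(x_0,v_1,\dots,v_d)$, whose columns are orthonormal. Hence
$$\Big\|P-x_0x_0'-\sum_lv_lv_l'\Big\|=O(n^{-3/2}),\tag{6.5}$$
which proves the leverage bound.

Next we bound $\Lambda(\alpha_2)$. Fix $i$ and $l\ge1$, and condition on $x_0,\dots,x_{l-1}$. Since $|T_i\cap B_0|>d$ for large $n$, there is a unit vector $w$ supported on $T_i\cap B_0$ and orthogonal to these columns. The distance of $D_ix_l$ from the span of $D_ix_0,\dots,D_ix_{l-1}$ is at least $|w'x_l|$.

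Some coordinate of $w$ has modulus at least $n^{-1/2}$, so $w'x_l$ has a conditional density bounded by $n^5$. The distance is therefore almost surely positive, and the expectation of its negative logarithm is at most $C\log n$. Also $\|D_ix_0\|^2\ge\tau/2$ and $\log|X'X|=O(1)$. So the scheme is almost surely admissible and $\mathbb E\Lambda(\alpha_2)=O(d\log n)$.

Averaging over the signs gives $\mathbb E\,b'M(\alpha_1)b=1/|B_0|$. By Markov's inequality we can fix an admissible realization with
$$\Lambda(\alpha_2)=o(n),\qquad b'M(\alpha_1)b=O(1/n).$$
Since $\tau P(\alpha_1)\preceq M(\alpha_1)$, we also have $b'x_0\to0$. Then (6.5) gives $b'Pb\to0$.

If $T_i$ is disjoint from some $B_l$ with $l\ge1$, then $D_ix_l/\eta$ is within $\eta$ of $D_ib$. For such $i$,
$$b'M_i(\alpha_2)b\ge\|D_ib\|^2-\eta^2\ge\tau-ds/n-\eta^2 .$$
By (2.4), $b'Q(\alpha_2)b\ge c+\theta-o(1)$.

Put $z=b+\gamma v_1$ with $0\le\gamma^2\le\theta/c$. We have $Q(\alpha_2)x_1=0$, $\|z-\gamma x_1-b\|=O(\eta)$ and $M(\alpha_1)v_1=0$. Hence, uniformly in $\gamma$,
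$$z'Q(\alpha_2)z\ge c+\theta-o(1),\qquad z'Q(\alpha_1)z\le c(1+\gamma^2)+o(1).$$
Let $\gamma^2$ tend to $\theta/c$ so slowly that the difference of the two forms exceeds $n^{-1/4}$. Finally, $z'(I-P(\alpha_2))z\to1$ and $z'(I-P(\alpha_1))z\to1+\theta/c$. Apply Lemma 2.2 with $N_n=n$. $\square$

*Proof of Theorem 4.1: necessity.* Suppose that $r\le Lp\log(nh)$ along a subsequence, for a constant $L$. Note that $nh\ge p\to\infty$ and $p^2\le nhp=o(n)$. Put
$$s=\lceil2/h\rceil,\qquad d=\lfloor\tau cp/12\rfloor,\qquad \ell=\min\left\{\Big\lceil\frac{cr}{16}\Big\rceil,\ \Big\lfloor\frac{\log(nh)}{2\log(8/c)}\Big\rfloor\right\}.$$
For large $n$ we have $\ell\ge1$, $d+1\le p$, $ds\le\tau cn/4$ and $n(c/8)^{\ell+1}\ge s$. Also $d\log n=o(n)$.

We choose the blocks one at a time, by the counting argument of Kővári, Sós and Turán [10]. Call a training sample *active* if it meets every block chosen so far, and let $N$ be the number of active samples. If $N\le r/2$, choose the next block arbitrarily among the unused rows.

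Suppose that $N>r/2$. Each active sample omits at least $cn/2$ unused rows. So at least $cn/4$ unused rows are each omitted by at least $cN/4$ active samples. Select $\ell$ active samples at random without replacement. Since $\ell-1\le cN/8$, each such row is omitted by all the selected samples with probability at least $(c/8)^\ell$. Some selection therefore has at least $n(c/8)^{\ell+1}\ge s$ unused rows omitted in common. Take $s$ of them as the next block. This makes at least $\ell$ more samples inactive.

After $d$ steps, $f_n\ge\min\{1/2,d\ell/r\}$, which is bounded away from zero. The designs of Lemma 4.1 belong to $\mathcal X_n$ for large $n$, since $1/s\le h/2$ and $nh\to\infty$. That lemma shows that the schemes are not optimal over $\mathcal X_n$. $\square$

*Proof of Theorem 4.1: sufficiency.* Cut an $r\times n$ array into $q\times q$ tiles, and give each tile an independent uniform shift $\zeta\in\{0,\dots,q-1\}$. Put $j\in T_i$ when $(i+j+\zeta)\bmod q<\tau q$, where $\zeta$ is the shift of the tile containing $(i,j)$. Every realization is a balanced scheme.

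Let $\Xi$ have entries $\xi_{ij}=1\{j\in T_i\}-\tau$. Let $G=(g_{ij})$ have independent standard normal entries. For every seminorm $\phi$,
$$\mathbb E\phi(\Xi)\le q^2\sqrt{\pi/2}\;\mathbb E\phi(G).\tag{6.6}$$
To see this, split $\Xi$ into $q^2$ matrices according to position within a tile. The entries retained in any one of them are independent, centered and in $[-1,1]$. By convexity, the expectation of $\phi$ does not decrease when they are replaced by random signs, and then by $\sqrt{\pi/2}\,g_{ij}$. By Jensen's inequality it does not decrease when the other Gaussian entries are added.

Let $\mathcal U$ consist of all families $u_1,\dots,u_n\in\mathbb R^p$ with $\sum_ju_ju_j'\preceq I$ and $\|u_j\|^2\le h$. After padding with zeros, it contains the rows of $U$ for every design in $\mathcal X_n$. Put
$$\epsilon_n=\sqrt{hp}+\sqrt{p\log(nh)/r},$$
which tends to zero. We bound the two terms in Lemma 2.1(c) uniformly over $\mathcal U$.

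*Step 1.* Let $Z=\{z:\|z\|\le\sqrt h,\ \|z\|_1\le\sqrt p\}$. For a unit vector $b$,
$$r\,b'Kb=\|\Xi\operatorname{diag}(b)U\|_F^2\le\big\|\Xi\operatorname{diag}(\|u_j\|)\big\|^2\le\sup_{z\in Z}\|\Xi z\|^2 .$$
For $z\in Z$ and $a>0$,
$$g'z\le a\sqrt p+\Big\{h\sum_j(|g_j|-a)_+^2\Big\}^{1/2},$$
and $\mathbb E(|g_j|-a)_+^2\le2\exp(-a^2/2)$. Taking $a^2=2\log(nh)$ gives $\mathbb E\sup_Zg'z\le\sqrt{2p\log(nh)}+\sqrt2$. By (6.3) and (6.6),
$$\mathbb E\sup_{\mathcal U}\|K\|^{1/2}=O(\epsilon_n).\tag{6.7}$$

*Step 2.* Fix unit vectors $w_1,\dots,w_r\in\mathbb R^p$ and signs $\varepsilon_1,\dots,\varepsilon_r$, and define
$$\Phi(G)=\sup_{\mathcal U}\sum_{i,j}\varepsilon_ig_{ij}(u_j'w_i)^2 .$$
Put $\Sigma=r^{-1}\sum_iw_iw_i'+I/p$ and $z_i=\Sigma^{-1/2}w_i$. Then $\operatorname{tr}\Sigma=2$, $\|z_i\|^2\le p$ and $\sum_iz_iz_i'\preceq rI$. By (6.2), the variables $Y_j=\lambda_{\max}(\sum_i\varepsilon_ig_{ij}z_iz_i')$ satisfy
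$$\Pr(Y_j\ge x)\le p\exp\{-x^2/(2pr)\},\qquad x\ge0.$$

The $j$-th column contributes at most $Y_j\,u_j'\Sigma u_j$ to the sum defining $\Phi$. Moreover $\sum_ju_j'\Sigma u_j\le2$ and $u_j'\Sigma u_j\le2h$. Hence, for $a>0$,
$$\Phi\le2a+2h\sum_j(Y_j-a)_+ .$$
Take $a^2=2pr\log(nhp)$ and integrate the tail bound. Since $p\le nh$, this gives
$$\mathbb E\Phi\le2a+\sqrt{2\pi pr}=O\big(\sqrt{pr\log(nh)}\big).$$

Since $\sum_{i,j}(u_j'w_i)^4\le rh$, the function $\Phi$ is $\sqrt{rh}$-Lipschitz in $G$. Now let each $w_i$ range over a $1/4$-net of the unit sphere with at most $9^p$ points, and let the signs vary. By Gaussian concentration, the expected maximum of these at most $(2\cdot9^p)^r$ functions exceeds their largest mean by $O(r\sqrt{hp})$. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on the net. Using (6.6), we conclude that
$$\mathbb E\sup_{\mathcal U}\frac1r\sum_i\Big\|\sum_j\xi_{ij}u_ju_j'\Big\|=O(\epsilon_n).\tag{6.8}$$

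*Step 3.* Fix a realization for which the suprema in (6.7) and (6.8) are both $O(\epsilon_n)$. By (6.8), for every design in $\mathcal X_n$ the proportion of indices with $\lambda_{\min}(U'D_iU)<\tau/2$ is $O(\epsilon_n)$. Lemma 2.1(c) with $\delta=\tau/2$ gives $\omega_n=O(\epsilon_n)$, uniformly over the designs in $\mathcal X_n$ for which the scheme is admissible. Proposition 2.1(b) completes the proof. $\square$

*Proof of Theorem 4.2.* (a) The indicator vector of a uniformly chosen training sample has covariance matrix at most $\tau c\,nI/(n-1)\preceq I$. Thus $b'Kb\le\sum_jb_j^2\|u_j\|^2$, and $\|K\|\le h\to0$. By Lemma 2.1(c) and Proposition 2.1(b), it suffices to find a fixed $\delta>0$ such that the proportion $\pi_n$ of training samples with $\lambda_{\min}(U'D_iU)<\delta$ tends to zero.

Form a set $S$ by including each row independently with probability $\tau$. Given its size, $S$ is uniform, and the smallest eigenvalue does not decrease when rows are added. Also $\Pr(|S|\le\tau n)\ge1/3$ for large $n$. Therefore
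$$\pi_n\le3\Pr\Big\{\lambda_{\min}\Big(\sum_{j\in S}u_ju_j'\Big)<\delta\Big\}.$$

For $L>0$, the function $\psi(x)=\log\{c+\tau\exp(-Lx/h)\}$ is convex and vanishes at zero. So, for $u_j\ne0$,
$$\log\mathbb E\exp\Big(-\frac Lh1\{j\in S\}u_ju_j'\Big)=\frac{\psi(\|u_j\|^2)}{\|u_j\|^2}u_ju_j'\preceq\frac{\psi(h)}hu_ju_j'.$$
By (6.1),
$$\pi_n\le3\exp\left[\frac{h\log p+L\delta+\log\{c+\tau\exp(-L)\}}h\right].$$
Choose $L$ large and then $\delta$ small, so that the numerator has a negative upper limit. Since $h\to0$, we get $\pi_n\to0$.

(b) We use the coupon collector effect, familiar from examples for matrix Chernoff bounds. Put $s=\lceil1/h\rceil+1$ and $d=\lfloor p/(\log p)^2\rfloor$. There is an $\epsilon>0$ such that $s\log(1/c)\le(1-2\epsilon)\log p$ for large $n$. Since $p\le n$, we have $ds=o(n)$ and $d\log n=o(n)$.

Draw $d$ disjoint blocks of size $s$ at random, one after another. Given the earlier blocks, the next one misses a specified $T_i$ with probability at least $(c-ds/n)^s$. For large $n$ this is at least $p^{-1+\epsilon}$. Hence
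$$\mathbb E(1-f_n)\le\exp(-d\,p^{-1+\epsilon})\to0,$$
and the blocks can be fixed so that $f_n\to1$.

Lemma 4.1 applies with $\theta=\tau$ and gives $\rho_n\xrightarrow{p}1+\tau/c=1/c$. Its designs belong to $\mathcal X_n$ for large $n$, because $d+1\le p$, $h-1/s\ge h^2/2$, and $h$ is at least a constant multiple of $1/\log n$. $\square$
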